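# Semi-Supervised Sparse Gaussian Classification: The Exact Memory Cost of Using Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled samples help only if the learner has the resources to extract what they contain. For sparse Gaussian classification, Azar and Nadler found a regime in which labeled and unlabeled samples are useful only in combination. The negative half of their result assumes the low-degree conjecture, and they left the boundary of the regime open.

We determine, with no hardness assumption, the trade-off between labeled samples, unlabeled samples and memory. Our learners read the unlabeled data once, may save periodic checkpoints, and have unlimited computing time. Matching upper and lower bounds give the exact exponent of the required memory.

Two phenomena follow. First, there is an explicit critical number of labels at which the memory needed for feature selection drops by a polynomial factor. It lies strictly below the boundary conjectured by Azar and Nadler. Second, the order of the data matters. Above the critical number, linear time and nearly linear memory suffice if the labels come first. If they come last, as in pretraining followed by fine-tuning, then even polynomially more memory does not lower the supervised label threshold.

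## 1 Introduction

Semi-supervised learning (SSL) combines two kinds of data, and it can do so in two orders. Self-training starts from the labels and uses them to process the unlabeled samples. Pretraining compresses the unlabeled samples first and consults the labels afterwards. In either case the unlabeled set is often too large to keep. This paper asks how much of it must be remembered, and how the answer depends on the number of labels and on when they arrive.

We study the sparse Gaussian mixture

$$y\sim \mathrm{Unif}\{\pm1\},\qquad x\mid y\sim \mathcal N(y\mu,I_p). \tag{1}$$

The unknown vector $\mu$ has a support $S$ of size $k$. Its nonzero entries are $\pm\theta$, where $\theta=\sqrt{\lambda/k}$ and $\lambda>0$ is fixed. There are $L$ labeled and $n$ unlabeled samples, and as $p\to\infty$,

$$k=p^{\alpha+o(1)},\qquad L=(2\beta+o(1))\frac{k\log p}{\lambda},\qquad n=k^{\gamma+o(1)} .$$

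Without sparsity, SSL cannot improve on both the supervised and the unsupervised minimax rates in this model (Ţifrea et al., 2023). With sparsity, computation becomes the obstacle. Labels alone suffice if $\beta>1-\alpha$ and fail if $\beta<1-\alpha$. Unlabeled data determine $S$ once $\gamma>1$, but efficient unsupervised methods are believed to need about $\min(k^2,p)$ samples (Fan et al., 2018; Löffler et al., 2022). We therefore assume throughout that

$$\alpha>0,\qquad 1<\gamma<2,\qquad \gamma\alpha<1,\qquad 0<\beta<1-\alpha . \tag{2}$$

For $\alpha<1/2$, Azar and Nadler (2024) proved that screening the features with the labels and then running PCA succeeds when $\beta>1-\gamma\alpha$. They gave low-degree evidence of hardness for $\beta<1/2-\alpha$, and conjectured hardness in the region between. Their work suggests three questions:

- Where is the true boundary?
- Can a boundary be established without a hardness conjecture?
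- Their algorithm uses the labels first. Is that necessary?

**Our Contributions.** We answer these questions with memory as the computational resource.

(i) For learners that see the labels first, we find the exact exponent $\eta^*$ such that $p^{\eta^*+o(1)}$ bits are necessary and sufficient for accurate classification (Theorems 2.1 and 3.1).

(ii) We identify a critical value $\beta_c<1-\gamma\alpha$. Above it, one step of self-training recovers $S$ in linear time, so Conjecture 2.7 of Azar and Nadler is false as stated. Below it, we prove an unconditional barrier. For every $(\alpha,\gamma)$ there is a range of memory exponents for which $\beta_c$ is exactly the threshold for finding $k^2/n$ relevant features. For $\gamma$ near 1 the same holds for classification (Corollary 3.2).

(iii) For learners that see the labels last, the exact exponent is $1+(2-\gamma)\alpha$, whatever the value of $\beta<1-\alpha$ (Theorems 2.2 and 3.1).

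Table 1 illustrates the results.

| $\beta$ | 0.09 | 0.25 | just below 0.36 | just above 0.36 | 0.56 |
|---|---|---|---|---|---|
| labels first | 1.15 | 0.91 | 0.72 | 0.60 | 0.40 |
| labels last | 1.36 | 1.36 | 1.36 | 1.36 | 1.36 |

*Table 1: The memory exponent for classification at $\alpha=0.4$, $\gamma=1.1$. Here $\beta_c=0.36$, the conjectured boundary is $0.56$, and the supervised threshold is $0.6$.*

The closest earlier lower bounds concern a single type of data. Communication bounds for sparse mean estimation were proved by Shamir (2014), Braverman et al. (2016) and Han et al. (2018). The simpler term in our formula for $\eta^*$ is a bound of this kind. Dagan and Shamir (2018) treated the detection of a correlated pair of coordinates, and Dudeja and Hsu (2024) treated tensor PCA and related problems. For sparse PCA detection with constantly many passes, Garg et al. (2026) proved that memory times sample size is $\Omega(p^{0.99}/k)$. A recent preprint (arXiv:2612.42591) gives memory bounds for sparse non-Gaussian component analysis. In our problem the labels may already identify polynomially many relevant features, and the lower bound must show that this head start cannot be amplified.

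**Notation.** We write $D(\cdot\|\cdot)$ for relative entropy, $I$ for mutual information, and $\mathsf N$ for the standard Gaussian law in any dimension. For a matrix $X$, $X_j$ is its $j$-th column and $X_T$ is the submatrix of columns in $T$. We abbreviate $A\cup\{j\}$ as $A+j$. Constants $C$ may change from line to line and depend only on the fixed parameters. The notation $f\lesssim g$ means $f\le p^{o(1)}g$, and *negligible* means $p^{-\omega(1)}$. All estimates are uniform over learners and hold for large $p$.

## 2 Theoretical Results

### 2.1 Learners with Bounded Memory

A learner has a state of $M=\lfloor p^\eta\rfloor$ bits, where $\eta>0$, and a random seed. It knows all parameters except $\mu$. It reads the unlabeled samples once, one at a time. After every $k$ samples, and after the last one, its state is copied to a *log*.

Each new state is an arbitrary measurable function of the time, the old state, the current sample, the log and the seed. For a **labels-first** learner this function may also depend on the entire labeled set. For a **labels-last** learner it may not. In both cases the output is an arbitrary function of the log, the seed and the labeled set. It consists of a classifier and a set $\hat S$ with $|\hat S|\le k$.

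We call a learner *ordinary* if it uses only its current state and never the earlier entries of the log. This is the usual streaming model. All our lower bounds apply to it.

A learner **succeeds** if, uniformly over $\mu$, its excess risk tends to $0$ and $|\hat S\cap S|/k\to1$ in probability. It **fails** if, for $S$ uniformly random and $\mu=\theta\mathbf 1_S$, its expected error tends to $1/2$ and $\mathbb E|\hat S\cap S|/k\to0$.

### 2.2 Lower Bounds

Set

$$\delta=(\gamma-1)\alpha,\qquad m=\frac{k^2}{n}=p^{\alpha-\delta+o(1)},\qquad \rho=\rho(\beta)=1-(\sqrt\beta+\sqrt\delta)^2 .$$

About $m$ known relevant features are enough to start self-training. If the features are ranked using the labels, about $p^\rho$ irrelevant ones precede the $m$-th relevant one.

Define

$$F(\beta)=\max_{0\le x\le\sqrt\delta}\big(\beta+2x\sqrt\beta-x^2\big),$$

and let $\beta_c$ solve $F(\beta_c)=1-\gamma\alpha$. Explicitly,

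$$\beta_c=\begin{cases}(1-\gamma\alpha)/2,&1-\gamma\alpha\le2\delta,\\[2pt] \big(\sqrt{1-\alpha+\delta}-\sqrt\delta\big)^2,&\text{otherwise.}\end{cases}$$

Since $F(\beta)>\beta$ for $\beta>0$, we have $\beta_c<1-\gamma\alpha$. Taking $x=\sqrt\delta$ shows that

$$\beta<\beta_c\ \Longrightarrow\ \rho>\alpha-\delta>0. \tag{3}$$

Finally, let

$$\eta^*(\beta)=\begin{cases}\max\{1-\beta-\delta,\ \rho+\min(\alpha,\rho)\},&\beta<\beta_c,\\ 1-\beta-\delta,&\beta>\beta_c.\end{cases}$$

All proofs are in the appendix.

**Theorem 2.1.** *Assume (2) and $\beta\ne\beta_c$. If $\eta<\eta^*(\beta)$, every labels-first learner fails.*

**Theorem 2.2.** *Assume (2). If $\eta<1+(2-\gamma)\alpha$, every labels-last learner fails.*

Below $\beta_c$ the barrier already applies to a much smaller task.

**Theorem 2.3.** *Assume (2), $\beta<\beta_c$ and $\eta<\rho+\min(\alpha,\rho)$. Let $S$ be uniformly random and $\mu=\theta\mathbf 1_S$. If a labels-first learner outputs $\lceil m\rceil$ features, the fraction of them that lie in $S$ tends to zero in probability.*

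**Relation to sparse detection.** The value $\beta_c$ equals the detection boundary of Ingster (1997) and Donoho and Jin (2004) for $k/m$ signals of size $\sqrt{2\beta\log p}$ among $p/m$ coordinates. As $\gamma\to1$ it tends to the supervised recovery boundary $1-\alpha$. As $\gamma\to2$ it tends to the supervised detection boundary.

**Idea of the proof.** We track how much the memory reveals about the *hidden labels of the unlabeled samples*, to an observer who knows the support. Two inequalities control this quantity:

- If it is small, the memory can be informative about only a few additional features (Lemma B.1).
- If each support coordinate is uncertain even given all the others, then a short message about a fresh batch reveals little about that batch's labels (Lemma B.2).

A potential argument shows that these two statements sustain each other along the entire stream when $\beta<\beta_c$.

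## 3 Semi-Supervised Learning Scheme

**Preliminaries.** The labeled set is summarized by

$$z=L^{-1/2}\sum_{i\le L}y_ix_i\sim\mathcal N(\sqrt L\mu,I_p).$$

Its nonzero means have magnitude $a=\theta\sqrt L=\sqrt{(2\beta+o(1))\log p}$. For $x\ge0$ and $T\subset[p]$, put

$$T_x=\{j:|z_j|\ge a+x\sqrt{2\log p}\},\qquad T_\circ=\{j:|z_j|\ge a-\sqrt a\},$$

$$\hat v(T)=|T|^{-1/2}\sum_{j\in T}\operatorname{sign}(z_j)e_j .$$

A unit vector $v$ has *level* $h\le k$ if $\langle v,\mu\rangle^2\ge h/k$. Given such a vector and a set $U$, the routine $\mathrm{Test}(v,h,U)$ reads $n_h=\lceil k^2\log^2p/h\rceil$ fresh unlabeled samples. It returns those $j\in U$ for which

$$\Big|\frac1{n_h}\sum_i\langle v,x_i\rangle x_{ij}-v_j\Big|>\frac\theta2\sqrt{h/k}.$$

This is one step of self-training with soft pseudo-labels $\langle v,x_i\rangle$. Related iterations from a warm start were studied by Yang and Xu (2015) and Oymak and Gulcu (2021). Screening by $T_\circ$ follows Azar and Nadler (2024).

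### 3.1 The Scheme

**Algorithm 1 (labels first).**

*Step I: find a vector of level $mp^{\Omega(1)}$.*

- If $\beta>\beta_c$, choose $x\in[0,\sqrt\delta)$ with $\beta+2x\sqrt\beta-x^2>1-\gamma\alpha$, and take $v=\hat v(T_x)$.
- If $\beta<\beta_c$, choose $x$ slightly below $\sqrt\delta$. Run exhaustive sparse PCA on the coordinates $T_x$, using half of the unlabeled samples.

*Step II: amplify.* Fix a small $\epsilon_1>0$, and let $h$ be the current level.

1. Form $U$ by keeping each element of $T_\circ$ independently with probability $\xi=\min(1,p^{\epsilon_1}h/k)$.
2. Split $U$ into groups that fit in memory, and apply Test to them in turn. Let $\hat S$ be the set of features returned.
3. Set $v=\hat v(\hat S)$ and $h=\min(1,\lambda)\xi k/2$. If $\xi<1$, repeat.

*Output:* $\hat S$ and the classifier $x\mapsto\operatorname{sign}\langle v,x\rangle$.

### 3.2 Support Recovery and Classification Guarantees

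The next theorem shows that each bound in Section 2 is sharp.

**Theorem 3.1.** *Assume (2), and in (a) and (c) assume $\beta\ne\beta_c$.*

*(a) If $\eta>\eta^*(\beta)$, Algorithm 1 succeeds with $M$ bits. It can be made ordinary if also $\eta>\alpha$, and either $\beta>\beta_c$ or $\rho\le\alpha$.*

*(b) If $\eta>1+(2-\gamma)\alpha$, some labels-last learner succeeds.*

*(c) A labels-first learner finds $\lceil m\rceil$ elements of $S$ with probability tending to one if $\beta<\beta_c$ and $\eta>\rho+\min(\alpha,\rho)$. An ordinary one does so if $\beta>\beta_c$ and $\eta>\max(\rho,\alpha-\delta)$.*

*(d) If $\beta>\beta_c$, an ordinary labels-first learner succeeds and recovers $S$ exactly with probability tending to one. It uses $O((L+n)p)$ arithmetic operations and $O(p\log p)$ bits, including the storage of $z$.*

The function $\rho$ is decreasing, and $\rho_c:=\rho(\beta_c)\ge\alpha-\delta$. Combining the theorems therefore gives sharp thresholds in the usual streaming model.

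**Corollary 3.2.** *Consider ordinary learners in the range (2).*

*(a) If $\rho_c<\eta<\rho_c+\min(\alpha,\rho_c)$, then with labels first, finding $\lceil m\rceil$ relevant features is possible for $\beta>\beta_c$ and impossible for $\beta<\beta_c$.*

*(b) If $\max(\alpha,1-\beta_c-\delta)<\eta<\rho_c+\min(\alpha,\rho_c)$, then some labels-first learner succeeds for $\beta>\beta_c$, and all fail for $\beta<\beta_c$.*

*(c) If $1<\eta<1+(2-\gamma)\alpha$ and $\beta>\beta_c$, then a linear-time labels-first learner succeeds, while every labels-last learner fails.*

The interval in (a) is never empty. The interval in (b) tends to $(\alpha,2\alpha)$ as $\gamma\to1$, and equals $(0.60,0.72)$ in Table 1. Labels-last learners include all supervised methods and all one-pass unsupervised methods with $M$ bits. Thus (c) proves unconditionally that the two data sets together achieve what neither achieves alone.

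## 4 Summary and Discussion

Labels that arrive early tell the learner which parts of the unlabeled data to keep. They lower the memory exponent continuously up to $\beta_c$, where the cost of starting self-training disappears. Labels that arrive late do not lower the exponent until they suffice on their own.

The results have two limitations. First, they concern memory in a single pass. They do not imply hardness for all polynomial-time algorithms, and Lemma B.2 uses the freshness of each batch. Second, some matching algorithms use the log. Without it, the exact exponent remains open for labels-last learners and in part of the region $\beta<\beta_c$, $\rho>\alpha$. This does not affect the lower bounds or Corollary 3.2.

## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.
- E. Azar, B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.
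- A. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 1986.
- Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 2013.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
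- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
- J. Fan, H. Liu, Z. Wang, Z. Yang. Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996, 2018.
- S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- Y. Han, A. Özgür, T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
- Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.
- M. Löffler, A. Wein, A. Bandeira. Computationally efficient sparse clustering. *Inf. Inference*, 2022.
- *Memory-sample tradeoffs in high-dimensional statistics.* arXiv:2612.42591.
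- S. Oymak, T. Gulcu. A theoretical characterization of semi-supervised learning with self-training for Gaussian mixture models. *AISTATS*, 2021.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- A. Ţifrea, G. Yüce, A. Sanyal, F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023.
- W. Yang, H. Xu. Streaming sparse principal component analysis. *ICML*, 2015.

## A Auxiliary Lemmas

Besides the Chernoff and Bernstein inequalities, we use the following known results. For the first two, see Boucheron et al. (2013). A variable $\phi$ is $c$-subgaussian if $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{c^2t^2/2}$ for all real $t$.

**Lemma A.1 (Donsker–Varadhan).** *We have $\mathbb E_P\phi\le D(P\|Q)+\log\mathbb E_Qe^\phi$. Consequently, if $\Psi$ is vector valued and $\langle v,\Psi\rangle$ is $c$-subgaussian under $Q$ for every unit vector $v$, then $\|\mathbb E_P\Psi-\mathbb E_Q\Psi\|^2\le2c^2D(P\|Q)$.*

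**Lemma A.2.** *A 1-Lipschitz function of a standard Gaussian vector is 1-subgaussian. A convex 1-Lipschitz function on $\mathbb R^B$, evaluated at a uniform point of $\{\pm1\}^B$, is $C$-subgaussian for an absolute constant $C$.*

**Lemma A.3 (Talagrand, 1996).** *For every law $P$ on a Euclidean space there is a coupling of $X\sim P$ and $G\sim\mathsf N$ with $\mathbb E\|X-G\|^2\le2D(P\|\mathsf N)$.*

**Lemma A.4 (Davidson and Szarek, 2001).** *A standard Gaussian $d_1\times d_2$ matrix has operator norm above $\sqrt{d_1}+\sqrt{d_2}+t$ with probability at most $e^{-t^2/2}$.*

**Lemma A.5 (Pinsker; see Barron, 1986).** $\mathbb E_P|\log(dP/dQ)|\le D(P\|Q)+\sqrt{2D(P\|Q)}$.

## B Lower Bounds: Proofs of Results in Section 2

Throughout, $S$ is uniformly random and $\mu=\theta\mathbf 1_S$. The labeled set can be regenerated from the sufficient statistic $z$ and independent randomness. Conditioning on this randomness and on the seed, we may assume that the learner is deterministic and sees the labels only through $z$. Put

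$$w_j=\exp(az_j-a^2/2).$$

### B.1 Batches and Three Lemmas

We first pass from streaming to communication, as in Alon et al. (1999). Let $B$ be an integer with $p^{\Omega(1)}\le B\le kp^{-\Omega(1)}$. Cut each run of $k$ samples into $\lceil k/B\rceil$ batches of size at most $B$, and pad each batch to size $B$ with unused samples. There are $r\le4n/B$ batches.

Let $V_t$ be the state after batch $t$, and let $\Pi_t=(V_1,\dots,V_t)$. The transcript $\Pi_r$ contains the log. Moreover $V_t=g_t(X^{(t)})$, where $X^{(t)}\in\mathbb R^{B\times p}$ is the $t$-th batch and the function $g_t$ is determined by $(z,\Pi_{t-1})$.

Consider one batch, and a function $V=g(X)$ with at most $2^M$ values. Put

$$\sigma=\sqrt2\,\theta,\qquad\tau=\sigma\sqrt B=p^{-\Omega(1)}.$$

For $A\subset[p]$, let $\mathbb P_A$ be the law with $\mu=\theta\mathbf 1_A$. We split the noise in two, as in Gaussian cloning (Brennan et al., 2018):

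$$X=(H+K)/\sqrt2,\qquad K=\sigma y\mathbf 1_A^\top+G.$$

Here $y\in\{\pm1\}^B$ holds the hidden labels, and $H,G$ are independent standard Gaussian matrices. Define

$$J(A)=I_A(y;V\mid H),\qquad \bar J(A)=J(A)+\tau^2\log^2p.$$

For $j\notin A$, define

$$f_j(V)=\frac{\mathbb P_{A+j}(V)}{\mathbb P_A(V)},\qquad v_j(A)=\mathbb E_A(f_j-1)^2 .$$

The next three lemmas are proved in Appendix D.

**Lemma B.1.** *There is a constant $C_0$ such that, for every $g$ and $A$:*

*(a) $\sum_{j\notin A}\big(v_j(A)-C_0\sigma^2\bar J(A)\big)_+\le C_0\tau^2\bar J(A)$.*

*(b) $C_0^{-1}\le\bar J(A+j)/\bar J(A)\le C_0$ for all $j\notin A$.*

*(c) $\sum_{j\notin A}v_j(A)\le C_0\tau^2M$.*

**Lemma B.2.** *Let $\Omega_1,\dots,\Omega_k\subset[p]$ be disjoint. Let $\nu$ be any law of $s\in\prod_b\Omega_b$, and put $S=\{s_1,\dots,s_k\}$. For $\pi_*\in(0,1)$ define*

$$\varphi(x)=x+\mathbf 1\{x>\pi_*\},\qquad R(\nu)=\sum_b\mathbb E_\nu\,\varphi\big(\nu(s_b\mid s_{-b})\big).$$

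*Then, for every $g$,*

$$\mathbb E_\nu J(S)\le C\tau^2\log p\,\big(1+\pi_*B+\pi_*M/B+R(\nu)\big).$$

Now fix $z$ and consider the whole stream. Write $\bar J_t,v_{tj},f_{tj}$ for the quantities associated with $g_t$. The first two are determined by $\Pi_{t-1}$. Put

$$W_t(A)=\sum_{i\le t}\bar J_i(A),\qquad\Lambda_{tj}(A)=\prod_{i\le t}f_{ij}(V_i).$$

Thus $\Lambda_{tj}(A)$ is the likelihood ratio of $\Pi_t$ between $A+j$ and $A$, given $z$.

Given a constant $\epsilon>0$, call $j\notin A$ *exposed at time $t$* if $\sum_{i\le t}v_{ij}(A)>p^{-\epsilon}$. Let $t_j\in\{0,\dots,r\}$ be the last time at which $j$ is not exposed. It is a stopping time, because $v_{t+1,j}$ is determined by $\Pi_t$.

**Lemma B.3.** *Under both $\mathbb P_A$ and $\mathbb P_{A+j}$, except with negligible probability, $\Lambda_{tj}(A)\in[1/2,2]$ for all $t\le t_j$. Hence every event $\mathcal H$ determined by $\Pi_{t_j}$ satisfies $\mathbb P_{A+j}(\mathcal H)\le2\mathbb P_A(\mathcal H)+p^{-\omega(1)}$.*

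### B.2 The Main Proposition

**Proposition B.4.** *Let $\beta<\beta_c$ and $\eta<\rho+\min(\alpha,\rho)$. The case $\beta=a=0$, in which $z$ is pure noise, is allowed. There are a number $\pi_*=p^{-\Omega(1)}$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\cdot\#\big\{j\in S:\ kw_j/p>\pi_*\ \text{ or }\ \Lambda_{rj}(S\setminus j)>2\big\}\Big]=o(m).$$

*Proof.* **Step 1: parameters.** By (3) we can choose $\epsilon_0>0$ with

$$4\epsilon_0<\min\{\rho+\min(\alpha,\rho)-\eta,\ \ \rho-\alpha+\delta,\ \ \alpha-\delta\}.$$

Set

$$B=\lfloor p^{\min(\alpha,\rho)-2\epsilon_0}\rfloor,\qquad\pi_*=p^{\alpha-\delta-\rho+\epsilon_0}.$$

Then $1+\pi_*B+\pi_*M/B\lesssim mp^{-\epsilon_0}$.

Since $F(\beta)<1-\gamma\alpha$, there is $x_1>\sqrt\delta$ such that $2\sqrt\beta(x_1-\sqrt\delta)<\epsilon_0/2$ and

$$F_1:=\max_{0\le x\le x_1}(\beta+2x\sqrt\beta-x^2)<1-\gamma\alpha.$$

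Call $j$ *light* if $z_j\le a+x_1\sqrt{2\log p}$. At $z_j=a+x\sqrt{2\log p}$ we have

$$kw_j/p=p^{\alpha-1+\beta+2x\sqrt\beta+o(1)}.$$

Also $\alpha-\delta-\rho=\alpha-1+\beta+2\sqrt{\beta\delta}$. So every light $j$ satisfies

$$kw_j/p\le\pi_*p^{-\epsilon_0/2}. \tag{4}$$

For $j\in S$, the variable $z_j-a$ is standard normal. Hence $j$ fails to be light with probability at most $p^{-x_1^2}$, and

$$\mathbb E[kw_j/p;\ j\text{ light}]\lesssim p^{\alpha-1+F_1}.$$

Both exponents are less than $-\delta$. We may therefore fix $\epsilon>0$ such that, for $j\in S$,

$$1+\pi_*B+\frac{\pi_*M}B+k\,\mathbb P(j\text{ not light})+k\,\mathbb E\Big[\frac{kw_j}p;\ j\text{ light}\Big]\le mp^{-4\epsilon}. \tag{5}$$

We use this $\epsilon$ in the definition of exposure.

Generate $S$ as follows. Draw uniformly random disjoint blocks $\Omega_1,\dots,\Omega_k$ of size $N=\lfloor p/k\rfloor$, and then draw $s_b$ uniformly from each $\Omega_b$. The learner does not see the blocks. Let $\nu_t$ be the posterior law of $s$ given the blocks, $z$ and $\Pi_t$.

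**Step 2: little information about hidden labels keeps the posterior spread out.** Fix $b$ and $t$. Write $j=s_b$, $A=S\setminus j$ and $\Theta=kp^{-2\epsilon}$. By Bayes' rule,

$$\nu_t(s_b\mid s_{-b})=\frac{w_j\Lambda_{tj}(A)}{\sum_{i\in\Omega_b}w_i\Lambda_{ti}(A)}. \tag{6}$$

At any time when $W(A)\le\Theta$, we have $C_0\sigma^2W(A)\le p^{-\epsilon}/2$. Summing Lemma B.1(a) over the batches shows that the number of coordinates exposed at that time is at most

$$2p^\epsilon C_0\tau^2\Theta\le B. \tag{7}$$

For $i\notin A$, let

$$\mathcal H_i=\{t_i<r,\ W_{t_i+1}(A)\le\Theta\}.$$

This event is determined by $\Pi_{t_i}$. By (7), at most $B$ of these events hold simultaneously. Lemma B.3 then gives $\sum_i\mathbb P_{A+i}(\mathcal H_i\mid z)\le3B$ for every $z$.

Given $A$, the index $j$ is uniform outside $A$. Given also $j$, the vector $z$ has density $w_j$ with respect to $\mathcal N(a\mathbf 1_A,I_p)$. So (4) yields

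$$\mathbb P(\mathcal H_j,\ j\text{ light})\le\frac{\pi_*p}{k}\cdot\frac{3B}{p-k+1}\le\frac{C\pi_*B}{k}.$$

If $W_t(A)\le\Theta$ and $j$ is exposed at time $t$, then $\mathcal H_j$ holds. If $j$ is not exposed, Lemma B.3 bounds $\Lambda_{tj}(A)$. Together with (5), this gives

$$k\,\mathbb P\big(W_t(A)\le\Theta,\text{ and } j\text{ is not light or }\Lambda_{tj}(A)>2\big)\le Cmp^{-4\epsilon}. \tag{8}$$

Next we bound the denominator in (6) on the event $\{W_t(A)\le\Theta,\ \Lambda_{tj}(A)\le2\}$. Each of the following holds there except with negligible probability.

- Every unexposed $i$ has $\Lambda_{ti}(A)\ge1/2$. This follows from Lemma B.3 under $\mathbb P_A$, because the density of $\Pi_t$ with respect to $\mathbb P_A$ is at most 2 on our event.
- There are $p^{1-\beta+o(1)}$ indices $i\notin S$ with $z_i\ge a$, and each has $w_i\ge p^{\beta-o(1)}$. By (7) and $\alpha<1-\beta$, at least half of them are unexposed.
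- At least $Np^{-\beta-o(1)}$ of these unexposed indices lie in $\Omega_b$. Indeed, given $(s,z,\Pi_t)$, the set $\Omega_b\setminus j$ is a uniform $(N-1)$-subset of $[p]\setminus S$. The Chernoff bound for sampling without replacement applies, since $Np^{-\beta}=p^{\Omega(1)}$.

The denominator is thus at least $Np^{-o(1)}$, and so $\nu_t(s_b\mid s_{-b})\lesssim kw_j/p$. By (4), for light $j$ any constant multiple of this probability is below $\pi_*$. Combining this with (5) and (8), for every constant $C'$ we obtain

$$k\,\mathbb E\Big[\mathbf 1\{W_t(A)\le\Theta\}\,\varphi\big(C'\nu_t(s_b\mid s_{-b})\big)\Big]\lesssim mp^{-4\epsilon}. \tag{9}$$

**Step 3: the information about hidden labels stays small.** Put

$$\Theta_0=kp^{-3\epsilon},\qquad d=\lceil2/\epsilon\rceil,\qquad\omega_t(S)=\big(1+W_t(S)/\Theta_0\big)^{-d}.$$

Let $\bar\nu_t$ be the probability law proportional to $\omega_t\nu_t$. By Lemma B.1(b), replacing one $s_b$ changes $\omega_t$ by a factor of at most $C'=C_0^{2d}$. Hence

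$$\bar\nu_t(s_b\mid s_{-b})\le C'\nu_t(s_b\mid s_{-b}).$$

Condition on the blocks, $z$ and $\Pi_t$. Apply Lemma B.2 to $\bar\nu_t$ and $g_{t+1}$, multiply by $\mathbb E_{\nu_t}\omega_t\le1$, and average. Using (5),

$$\mathbb E[\omega_t\bar J_{t+1}(S)]\lesssim\tau^2\Big(mp^{-4\epsilon}+\sum_b\mathbb E\big[\omega_t\,\varphi(C'\nu_t(s_b\mid s_{-b}))\big]\Big).$$

If $W_t(S\setminus s_b)>\Theta$, then $W_t(S)>\Theta/C_0$, and so $\omega_t\le1/p$. Otherwise (9) applies. The right side is therefore $\lesssim\tau^2mp^{-4\epsilon}$. Since $r\tau^2m\le8\lambda k$,

$$\mathbb E\sum_{t<r}\omega_t\bar J_{t+1}(S)\lesssim kp^{-4\epsilon}.$$

The sum on the left is at least

$$\int_0^{W_r(S)}(1+x/\Theta_0)^{-d}\,dx\ge2^{-d}\min(W_r(S),\Theta_0).$$

By Markov's inequality, $\mathcal G=\{W_r(S)\le\Theta_0\}$ has probability tending to one. On $\mathcal G$ we have $W_r(S\setminus j)\le C_0\Theta_0\le\Theta$ for every $j\in S$. The proposition now follows from (4) and from (8) at $t=r$. ∎

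### B.3 Proofs of Theorems 2.1–2.3

In either order of the data, the law of $(z,\Pi_r)$ under $A+j$ has density $w_j\Lambda_{rj}(A)$ with respect to its law under $A$. Let $\hat S$ be any possibly randomized function of $(z,\Pi_r)$ with $|\hat S|\le h$. Choosing $j$ uniformly from $S$ and changing measure gives, for every $\kappa>0$,

$$\mathbb E\,\#\{j\in S\cap\hat S:\ w_j\Lambda_{rj}(S\setminus j)\le\kappa\}\le\frac{\kappa kh}{p-k+1}. \tag{10}$$

**Proof of Theorem 2.3.** Take $h=\lceil m\rceil$ and $\kappa=2\pi_*p/k$. The right side of (10) is $o(m)$. Proposition B.4 accounts for the remaining elements of $S\cap\hat S$. ∎

For the other two theorems, it suffices to show that for a uniform $j\in S$,

$$\mathbb P\big(\Lambda_{rj}(S\setminus j)>2\big)\to0. \tag{11}$$

To see this, take $h=k$ and $\kappa=p^{\beta'}$, where $\beta<\beta'<1-\alpha$. Then $\mathbb P(w_j>\kappa/2)\to0$. So (10) and (11) give $\mathbb E|\hat S\cap S|=o(k)$ for every estimator.

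In particular, $\mathbb E|S\cap S'|=o(k)$ when $S'$ is an independent draw from the posterior given $(z,\Pi_r)$. Let $P_\pm$ be the posterior predictive laws of a new sample with label $\pm1$. Then

$$\chi^2(P_\pm\|\mathsf N)=\mathbb E\big[e^{\lambda|S\cap S'|/k}-1\mid z,\Pi_r\big]\le e^\lambda\,\mathbb E\big[|S\cap S'|/k\mid z,\Pi_r\big].$$

Hence $\mathbb E\,\mathrm{TV}(P_+,P_-)\to0$, and the expected error of every classifier tends to $1/2$.

**Proof of Theorem 2.1.** If $\beta<\beta_c$ and $\eta<\rho+\min(\alpha,\rho)$, then (11) follows from Proposition B.4.

Otherwise $\eta<1-\beta-\delta$. Take $B=\lfloor\sqrt k\rfloor$ and $0<2\epsilon<1-\beta-\delta-\eta$. By Lemma B.1(c), the number of coordinates that are ever exposed is at most

$$p^\epsilon C_0r\tau^2M\lesssim p^{\epsilon+\delta+\eta}.$$

Apply Lemma B.3 to the events $\{t_i<r\}$, and change measure in $z$ as in Step 2. This gives

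$$\mathbb P(t_j<r,\ w_j\le p^{\beta+\epsilon})\lesssim p^{\beta+2\epsilon+\delta+\eta-1}\to0.$$

Also $\mathbb P(w_j>p^{\beta+\epsilon})\to0$. So $t_j=r$ with probability tending to one, and Lemma B.3 gives (11). ∎

**Proof of Theorem 2.2.** The transcript of a labels-last learner does not use $z$. We may therefore apply Proposition B.4 to it with $\beta=a=0$. Since $\rho(0)=1-\delta>\alpha$, the hypothesis of the proposition reads $\eta<1-\delta+\alpha=1+(2-\gamma)\alpha$. This proves (11). ∎

## C SSL Algorithm: Proof of Theorem 3.1

All statements below hold with probability tending to one, uniformly over $\mu$. Stored numbers are clipped at $\pm p^{10}$ and rounded to precision $p^{-10}$. They take $O(\log p)$ bits each, and the rounding affects none of the estimates.

**The test.** The summand $\langle v,x_i\rangle x_{ij}$ has mean $v_j+\langle v,\mu\rangle\mu_j$ and bounded subexponential norm. By Bernstein's inequality, its empirical mean deviates by more than $\frac\theta4\sqrt{h/k}$ with probability $e^{-\Omega(\log^2p)}$. So if $v$ has level $h$, Test returns exactly $U\cap S$ except with negligible probability. It uses $O(|U|\log p)$ bits.

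**Screening.** For fixed $0\le x<\sqrt\delta$, Gaussian tail estimates and the Chernoff and Markov inequalities give

$$|T_x\cap S|=p^{\alpha-x^2+o(1)},\qquad|T_x\setminus S|\lesssim p^{1-(\sqrt\beta+x)^2}, \tag{12}$$

$$|T_\circ\cap S|=(1-o(1))k,\qquad|T_\circ|=p^{1-\beta+o(1)}.$$

On all but an $o(1)$ fraction of each of $T_x\cap S$, $T_\circ\cap S$ and $S$, the signs of $z_j$ and $\mu_j$ agree.

**Step I for $\beta>\beta_c$.** For $v=\hat v(T_x)$,

$$k\langle v,\mu\rangle^2=(\lambda-o(1))\frac{|T_x\cap S|^2}{|T_x|}.$$

By (12), the exponent of the right side is at least

$$\min\{\alpha-x^2,\ \ 2\alpha-1+\beta+2x\sqrt\beta-x^2\}.$$

By the choice of $x$, this exceeds $\alpha-\delta$. So $v$ has level $mp^{\Omega(1)}$.

**Step I for $\beta<\beta_c$.** Let $T=T_x$ and $h_0=\lfloor p^{\alpha-(x^2+\delta)/2}\rfloor$. Then $|T\cap S|\ge h_0\ge mp^{\Omega(1)}$.

Let $\hat\Sigma$ be the empirical second moment matrix on $T$ of the first $k\lfloor n/2k\rfloor$ samples. Maximize $v^\top\hat\Sigma v$ over vectors on $T$ with $h_0$ nonzero entries, each equal to $\pm h_0^{-1/2}$. This is the standard sparse eigenvalue search; see Berthet and Rigollet (2013).

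The objective has mean $1+\langle v,\mu\rangle^2$. By Bernstein's inequality and a union bound over at most $(2p)^{h_0}$ vectors, its deviations are uniformly

$$O\big(\sqrt{h_0\log p/n}\big)=o(h_0/k).$$

Some candidate has $\langle v,\mu\rangle^2=\lambda h_0/k$. Hence the maximizer has level $\lambda h_0/2$.

There are two ways to obtain $\hat\Sigma$:

- Accumulate it directly, using $O(|T|^2\log p)$ bits.
- Hold the restrictions to $T$ of the samples since the last checkpoint, using $O(k|T|\log p)$ bits, and compute $\hat\Sigma$ from the log.

By (3) and (12), as $x\uparrow\sqrt\delta$ the smaller of the two memory bounds has exponent tending to $\rho+\min(\alpha,\rho)$.

**Step II.** Take $2\epsilon_1=\eta-(1-\beta-\delta)$, and use groups of size $\lfloor p^\eta/\log^2p\rfloor$. In a round at level $h\ge mp^{\Omega(1)}$ we have $|U|\lesssim p^{1-\beta+\epsilon_1}h/k$. The number of samples used in the round is

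$$\lesssim\frac{k^2}h\Big(1+\frac{|U|}{p^\eta}\Big)\lesssim np^{-\Omega(1)}+kp^{\delta-\epsilon_1}=np^{-\Omega(1)}.$$

After each test the learner waits for the next checkpoint, so that the result enters the log. This costs at most $k\le n_h$ further samples. If $\eta>\alpha$, it can instead keep the results in memory.

The round returns $\hat S=U\cap S$. This set has size $(1+o(1))\xi k$, and the sign of $z_j$ is correct on all but an $o(1)$ fraction of it. Therefore

$$\langle\hat v(\hat S),\mu\rangle=(1+o(1))\sqrt{\lambda\xi}.$$

So the new level is valid. As long as $\xi<1$, it exceeds the old level by a factor of order $p^{\epsilon_1}$. After $O(1)$ rounds we reach $\xi=1$. Then $|\hat S\cap S|/k\to1$ and $\langle v,\mu\rangle\to\sqrt\lambda$. The risk $\mathbb P(\mathcal N(0,1)>\langle v,\mu\rangle)$ thus tends to the Bayes risk. This proves (a).

**Part (b).** Form $T$ by keeping each coordinate independently with probability $p^{-\delta+2\epsilon}$, for a small $\epsilon>0$. Run the exhaustive search with $h_0=\lfloor mp^\epsilon\rfloor$, using the log. This takes $p^{1+\alpha-\delta+2\epsilon+o(1)}$ bits and no labels. One test with $U=[p]$ then finds $S$. When the labels arrive, classify with $\hat v(S)$.

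**Part (c).** After Step I, run one test on $U=T_{x'}$, with $x'$ slightly below $\sqrt\delta$. By (12), this set contains more than $\lceil m\rceil$ relevant features. The exponent in the bound on its size tends to $\max(\rho,\alpha-\delta)$ as $x'\uparrow\sqrt\delta$.

**Part (d).** Accumulate $z$ and take $v=\hat v(T_x)$ as in Step I. One test with $U=[p]$ finds $S$. Classify with $\hat v(S)$. ∎

## D Proofs of Additional Lemmas

Let $\ell(x)=\exp(\tau x-\tau^2/2)$. Let $\psi$ agree with $\ell$ on $(-\infty,1/\tau]$ and continue along its tangent afterwards. Then $\psi$ is convex and $e\tau$-Lipschitz.

Recall that $\tau=p^{-\Omega(1)}$. For $x\sim\mathcal N(c,1)$ with $|c|\le1$, Gaussian tail bounds give the following:

- $\mathbb E(\ell(x)-\psi(x))^2$ is negligible.
- $\mathbb E\big(|\ell(x)-1|-\tau\log p\big)_+^2$ is negligible.
- $\mathbb E|\ell(x)-1|^q\le C_q\tau^q$ for every fixed $q\ge1$.

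### Proof of Lemma B.1

Put $h_j=\langle H_j,y\rangle/\sqrt B$. Adding $\sigma y$ to $H_j$ changes the law of $X$ from $\mathbb P_A$ to $\mathbb P_{A+j}$. Therefore

$$f_j(V)=\mathbb E_A[\ell(h_j)\mid V]. \tag{13}$$

**(a)** The variable

$$\mathbb E[\ell(h_j)\mid H]=\prod_ie^{-\sigma^2/2}\cosh(\sigma H_{ij})$$

has mean 1 and variance $\cosh(\sigma^2)^B-1\le\sigma^2\tau^2$. Set

$$d_j=\mathbb E[\psi(h_j)\mid V,H]-\mathbb E[\psi(h_j)\mid H].$$

By (13) and Jensen's inequality, $v_j\le2\sigma^2\tau^2+2\mathbb Ed_j^2$.

Fix $U\subset[p]\setminus A$ and a unit vector $c\in\mathbb R^U$. Splitting $c$ by sign shows that, given $H$, the map $y\mapsto\sum_jc_j\psi(h_j)$ is a difference of two convex $e\sigma\|H_U\|$-Lipschitz functions. Lemmas A.1 and A.2 give

$$\sum_{j\in U}d_j^2\le C\sigma^2\|H_U\|^2\,D(P_{y\mid V,H}\|\mathrm{Unif}).$$

This divergence is at most $B$ and has mean $J(A)$. By Lemma A.4, the excess of $\|H_U\|^2$ over $8(|U|+B)$ has negligible mean. Hence

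$$\sum_{j\in U}v_j\le C_0\sigma^2(|U|+B)\bar J(A).$$

The numbers $v_j$ are deterministic, so we may take $U=\{j:v_j>C_0\sigma^2\bar J(A)\}$. This proves (a).

**(b)** Now add the new signal to $K$. The likelihood ratio on $(y,H,K)$ is $\ell'=\ell(\langle K_j,y\rangle/\sqrt B)$, and the relative entropy is $\tau^2/2$. Let $\phi=\log\big(2^B\mathbb P_A(y\mid V,H)\big)$. By the chain rule and data processing,

$$J(A+j)\le\mathbb E_{A+j}\phi+\tau^2/2=J(A)+\mathbb E_A[(\ell'-1)\phi]+\tau^2/2.$$

We have $\phi\le B$ and $\mathbb P_A(\phi\le-x)\le e^{-x}$, so $\mathbb E_A\phi^2\le B^2+2$. Truncate $|\ell'-1|$ at $\tau\log p$. Cauchy–Schwarz and Lemma A.5 then give

$$J(A+j)\le J(A)+\tau\log p\,\big(J(A)+\sqrt{2J(A)}\big)+\tau^2\le C\bar J(A).$$

The reverse inequality is proved in the same way, because $1/\ell'$ under $\mathbb P_{A+j}$ has the law of $\ell'$ under $\mathbb P_A$.

**(c)** The vector $h=(h_j)$ is standard Gaussian, and $I(h;V)\le M$. By Lemmas A.1 and A.2,

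$$\mathbb E\sum_j\big(\mathbb E[\psi(h_j)\mid V]-\mathbb E\psi(h_j)\big)^2\le2e^2\tau^2M.$$

Now use (13). ∎

### Proof of Lemma B.2

The matrix $H$ is independent of $(s,y,K)$, so we fix it. Then $V$ is a function of $K$, and we must bound $I(y;V\mid s)$. Write $R=R(\nu)$, and put

$$u=K^\top y/\sqrt B,\qquad Z=(V,y).$$

Given $s$, we have $u\sim\mathcal N(\tau\mathbf 1_S,I_p)$. The vector $y$ and the part of $K$ orthogonal to $y$ are jointly independent of $(s,u)$. Hence $s\to u\to Z$ is a Markov chain. Since $y$ is independent of $s$,

$$I(y;V\mid s)=I(y;V)+I(y;s\mid V)\le I(y;K)+I(s;Z). \tag{14}$$

For $j\in\Omega_b$, let $\pi_j=\nu(s_b=j\mid s_{<b})$. Sums over $j$ range over the union of the blocks unless stated otherwise. Since $\pi_j$ is a conditional average of $\nu(s_b=j\mid s_{-b})$, Jensen's inequality gives

$$\mathbb E\sum_j\big[\pi_j^2+(\pi_j-\pi_*)_+\big]\le R. \tag{15}$$

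**Step 1: the batch alone says little about its labels.** Let $u^b=(u_j)_{j\in\Omega_b}$. Given $s_{<b}$, its density with respect to $\mathsf N$ is

$$Q_b=\sum_{j\in\Omega_b}\pi_j\ell(u_j).$$

Thus $\mathbb E\log Q_b\ge0$, and

$$\mathbb E[Q_b\mid s_{<b}]=1+(e^{\tau^2}-1)\sum_{j\in\Omega_b}\pi_j^2.$$

We also have

$$I(s_b;u^b\mid s_{<b})=\tau^2/2-\mathbb E\log Q_b,\qquad I(s;u)=k\tau^2/2-D(P_u\|\mathsf N).$$

Expanding $I(s;u)$ by the chain rule, and using (15), gives

$$D(P_u\|\mathsf N)+\sum_bI(s_b;u\mid s_{<b},u^b)=\sum_b\mathbb E\log Q_b\le\sum_b\mathbb E(Q_b-1)\le2\tau^2R. \tag{16}$$

In particular,

$$I(y;K)\le D(P_{K,y}\|\mathsf N\otimes\mathrm{Unif})=D(P_u\|\mathsf N)\le2\tau^2R. \tag{17}$$

**Step 2: reduction to conditional means.** For $j\in\Omega_b$, define $q_j\ge0$ and $c_j$ by

$$\mathbb P(s_b=j\mid s_{<b},Z)=\pi_jq_j^2,\qquad c_j=\mathbb E[\ell(u_j)\mid s_{<b},Z]-1.$$

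Then $I(s_b;Z\mid s_{<b})=2\,\mathbb E\log q_{s_b}$.

Apply Lemma A.1 to the law of $s_b$ given $(s_{<b},Z,u^b)$. As the reference law take that of $s_b$ given $(s_{<b},u^b)$, which is $\pi_j\ell(u_j)/Q_b$. Using the Markov property, $\mathbb E\log Q_b\ge0$ and $\log x\le x-1$, we get

$$\mathbb E\log q_{s_b}\le I(s_b;u\mid s_{<b},u^b)+\mathbb E\Big[\sum_{j\in\Omega_b}\pi_j(1+c_j)q_j-1\Big].$$

Over the block, $\sum\pi_j=\sum\pi_jq_j^2=1$. So the expression in brackets equals

$$\sum_{j\in\Omega_b}\pi_j\Big[c_j+c_j(q_j-1)-\tfrac12(q_j-1)^2\Big]\le\sum_{j\in\Omega_b}\pi_j\Big(c_j+\tfrac12c_j^2\Big).$$

Moreover $\mathbb E\sum_{j\in\Omega_b}\pi_jc_j=\mathbb E(Q_b-1)$. Summing over $b$ and using (16),

$$I(s;Z)\le8\tau^2R+\mathbb E\sum_j\pi_jc_j^2.$$

Let $\pi_j'=\min(\pi_j,\pi_*)$. We have $\mathbb E[c_j^2\mid s_{<b}]\le C\tau^2$, so by (15), replacing $\pi_j$ with $\pi'_j$ costs at most $C\tau^2R$. Next enlarge the conditioning to $(s,Z)$ by Jensen's inequality, and replace $\ell$ with $\psi$. Writing $\bar\psi=\int\psi\,d\mathsf N$, we obtain

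$$I(s;Z)\le C\tau^2(1+R)+2\,\mathbb E\sum_j\pi'_j\big(\mathbb E[\psi(u_j)\mid s,Z]-\bar\psi\big)^2. \tag{18}$$

**Step 3: coupling the batch with pure noise.** The signal in $K$ has squared Frobenius norm $2\lambda B$. So both $D(P_K\|\mathsf N)$ and $I(K;s,y)$ are at most $\lambda B$. It follows that

$$\mathbb E\,D(P_{K\mid V}\|\mathsf N)=I(K;V)+D(P_K\|\mathsf N)\le M+\lambda B.$$

Apply Lemma A.3 for each value of $V$. We can then write $K=\tilde G+\Delta$, where $\tilde G$ is standard Gaussian and independent of $V$, and

$$\mathbb E\|\Delta\|_F^2\le2(M+\lambda B).$$

We draw $\tilde G$ conditionally independently of $(s,y)$ given $K$.

Let $\tilde u=\tilde G^\top y/\sqrt B$. Data processing gives

$$\mathbb E\,D(P_{\tilde u\mid s,Z}\|\mathsf N)\le I(\tilde G;s,y\mid V)\le I(K;s,y)\le\lambda B.$$

By Lemmas A.1 and A.2,

$$\mathbb E\sum_j\pi'_j\big(\mathbb E[\psi(\tilde u_j)\mid s,Z]-\bar\psi\big)^2\le C\tau^2\pi_*B. \tag{19}$$

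It remains to bound the cost of replacing $u$ with $\tilde u$. By the Lipschitz property,

$$\mathbb E\sum_j\pi'_j\big(\psi(u_j)-\psi(\tilde u_j)\big)^2\le e^2\sigma^2\,\mathbb E\sum_j\pi'_j\langle\Delta_j,y\rangle^2. \tag{20}$$

**Step 4: the labels cannot align with $\Delta$.** Let $\Gamma=\Gamma(K)$ project onto the eigenvectors of $\mathbb E[yy^\top\mid K]$ with eigenvalue above 4. Given $K$, the variables $y$ and $\Delta$ are independent. Therefore

$$\mathbb E\sum_j\pi'_j\langle\Delta_j,y-\Gamma y\rangle^2\le4\pi_*\mathbb E\|\Delta\|_F^2\le8\pi_*(M+\lambda B). \tag{21}$$

For a uniform sign vector $y'$ and an independent $g\sim\mathsf N$,

$$\mathbb Ee^{\|\Gamma y'\|^2/4}=\mathbb Ee^{\langle\Gamma g,y'\rangle/\sqrt2}\le\mathbb Ee^{\|\Gamma g\|^2/4}=2^{\operatorname{rank}\Gamma/2}.$$

The quantity $Y=\mathbb E[\|\Gamma y\|^2\mid K]$ is at least $4\operatorname{rank}\Gamma$. So Lemma A.1 gives

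$$Y/4\le D(P_{y\mid K}\|\mathrm{Unif})+Y/8.$$

By (17), $\mathbb E\|\Gamma y\|^2\le16\tau^2R$.

The weights $\pi'_j$ sum to at most one on each block. Hence

$$\sum_j\pi'_j\langle\Delta_j,\Gamma y\rangle^2\le\max_{|T|=k}\|\Delta_T\|^2\,\|\Gamma y\|^2.$$

We have $\|\Delta_T\|\le\|G_T\|+\|\tilde G_T\|+\sqrt{2\lambda B}$. By Lemma A.4, a union bound over $T$, and $B\le k$, the excess of the maximum over $Ck\log p$ has negligible mean. Since $\|\Gamma y\|^2\le B$,

$$\mathbb E\sum_j\pi'_j\langle\Delta_j,\Gamma y\rangle^2\le Ck\tau^2R\log p+p^{-\omega(1)}. \tag{22}$$

Recall that $\sigma^2=\tau^2/B=2\lambda/k$. By (21) and (22), the right side of (20) is at most

$$C\tau^2(1+\pi_*M/B+R\log p).$$

Inserting this bound and (19) into (18), and then using (14) and (17), proves the lemma. ∎

### Proof of Lemma B.3

Let $\zeta=\pm\log^2p$, and consider one batch conditionally on the past. By (13) and Jensen's inequality,

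$$\mathbb E_Af_j^{2\zeta}\le e^{\zeta(2\zeta-1)\tau^2}\le2,\qquad\mathbb E_A|f_j-1|^q\le C_q\tau^q\quad\text{for every fixed }q\ge1.$$

So the event $|f_j-1|>\sqrt\tau$ has negligible probability. Outside this event,

$$f_j^\zeta\le1+\zeta(f_j-1)+\zeta^2(f_j-1)^2.$$

Using Cauchy–Schwarz on the event itself, and $\mathbb E_Af_j=1$, we obtain

$$\mathbb E_Af_j^\zeta\le1+\zeta^2v_j+p^{-2}.$$

It follows that

$$\Lambda_{tj}^\zeta\exp\Big(-\zeta^2\sum_{i\le t}v_{ij}-tp^{-2}\Big)$$

is a supermartingale under $\mathbb P_A$. Up to time $t_j$ the exponent is $o(1)$. Hence $\Lambda=\Lambda_{\min(t,t_j),j}$ satisfies $\mathbb E_A\Lambda^\zeta\le2$ for both signs of $\zeta$.

By Markov's inequality,

$$\mathbb E_A\big[(1+\Lambda)\mathbf 1\{\Lambda\notin[1/2,2]\}\big]$$

is negligible. Since $\Lambda$ is the likelihood ratio of the stopped transcript, this bounds the probability under both laws. A union bound over $t\le r$ proves the first claim. The second follows from $\mathbb P_{A+j}(\mathcal H)=\mathbb E_A[\Lambda_{t_j,j}\mathbf 1_{\mathcal H}]$. ∎
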